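\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lav}{\underline{\mathrm{av}}}
\newcommand{\uav}{\overline{\mathrm{av}}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(#1).}}

\begin{document}

\begin{frontmatter}
\title{Inter-Event Times under High-Gain Event-Triggered Control:
A Logarithmic Law for the Relative Threshold Rule with a Time-Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

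\begin{abstract}
This paper quantifies the samples that the relative threshold
event-triggering rule saves over periodic sampling. We consider linear
systems of any dimension $n\ge2$ whose state feedback has one channel of
high gain $\kappa$ and relative degree one. If this channel is minimum
phase and the plant has no undamped oscillatory mode, then the supremum
of the stabilizing sampling periods is $(2+o(1))/\kappa$. We equip the
rule with a time-out $R/\kappa$, where $R$ is large and at most
$\kappa^{1/4}$. For every threshold in $(0,1)$ and almost every initial
state, we show that the lower asymptotic average inter-event time is at
least a constant multiple of $(\ln R)/\kappa$. Thus, the saving over
periodic sampling is unbounded. For all but countably many thresholds, we
also show that this order is exact, that the inter-event times have a
power-law tail up to the time-out, and that they do not converge to a
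periodic sequence. The cause is that the rule expands the angle between
the state and the high-gain input direction. For thresholds below an
explicit bound, we obtain a lower bound of order $(\ln\kappa)/\kappa$
without a time-out, if the threshold has a random jitter, which may be as
small as $\exp(-\kappa^{1/5})$. A planar example shows that the bound can
fail if neither a time-out nor a jitter is used.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The purpose of event-triggered control is to use fewer samples than
periodic control. For a deterministic linear system with a given feedback
gain, a natural test is to compare the long-run average of the
inter-event times with the longest period that stabilizes the same loop.
The usual guarantee, a lower bound on each inter-event time, cannot
detect a saving that comes from occasional long intervals. To detect it,
one must know how often the state visits the directions that produce
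those intervals. In this paper, we determine the order of this frequency
for the relative threshold rule with a time-out, when one feedback
channel has a high gain.

\subsection{Literature review}

The relative threshold rule and its Lyapunov-based design are due
to~\cite{Tab}. An exact comparison of event-based and periodic sampling
for scalar stochastic systems appears in~\cite{AB}. For deterministic
systems, reference~\cite{VMB} illustrates periodic and chaotic sampling
patterns, and reference~\cite{PSH} describes the inter-event times of a
fixed planar system as the threshold tends to zero.

Our starting point is the work of Rajan and Tallapragada~\cite{RT}. They
reduce the planar problem to the \emph{angle map}, which takes the angle
of the state at one event to its angle at the next. They describe the
asymptotic average inter-event time when this map is uniquely ergodic or
is an orientation-preserving homeomorphism. They also point out the lack
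of analytical comparisons with time-triggered control, and list higher
dimensions and error bounds for the average as open directions.
Reference~\cite{RT2} studies convergence of inter-event times in any
dimension under region-based self-triggering.

References~\cite{GM1,GM2} compute average inter-event times of given
periodic event-triggered systems from finite-state abstractions, and
reference~\cite{CWH} characterizes the feasible transitions between
inter-event times. Among these, \cite{GM2} is the closest to this paper.
It exhibits chaotic traffic in examples with aggressive thresholds, and it
certifies that particular examples outperform periodic sampling.

Related ideas occur in numerical analysis. Reference~\cite{Hall} studies
adaptive step sizes near the stability boundary of an explicit method.
Reference~\cite{EJL} exceeds that boundary by inserting short damping
steps, and reference~\cite{DA} links fast gradient methods to chaotic
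step sizes. Our proofs use standard curves, growth estimates and
martingales, which are established tools in hyperbolic
dynamics~\cite{CM,DL}. The difficulty that periodic turning points cause
for such estimates is known from~\cite{Kel}.

\subsection{Contributions}

We consider systems of dimension $n\ge2$ with one feedback channel of
high gain $\kappa$ and relative degree one. The main contribution is
Theorem~\ref{thm:main}, on the relative threshold rule with a time-out
$R/\kappa$, where $R$ is large and at most $\kappa^{1/4}$. For every
threshold in $(0,1)$ and almost every initial state, the long-run average
inter-event time is at least of order $(\ln R)/\kappa$. For thresholds
outside a countable set, it is exactly of this order. Under a minimum
phase assumption, and for plants without undamped oscillatory modes, the
choice $R=\kappa^{1/4}$ therefore beats every stabilizing period by a
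factor of order at least $\ln\kappa$.

Theorem~\ref{thm:jitter} replaces the time-out in the lower bound by a
very small random jitter, for thresholds below an explicit bound.
Proposition~\ref{prop:example} shows that one cannot omit both devices and
keep the conclusion for all large gains.

In contrast to~\cite{RT,PSH}, the dimension is arbitrary and the angle map
is not invertible. In contrast to the examples of~\cite{GM2}, the results
cover a whole class of plants, the threshold may be arbitrarily small, and
the saving is unbounded. To our knowledge, the order of the saving of this
rule over periodic sampling has not been determined before in a regime
where it is unbounded. The results are asymptotic, and we do not compute
the constants.

\subsection{Organization}

Section~\ref{sec:setup} describes the system, the rules and the periodic
benchmark. Section~\ref{sec:function} analyzes one inter-event interval,
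and Section~\ref{sec:evolution} follows curves of states from event to
event. Section~\ref{sec:average} contains the main results.
Section~\ref{sec:example} treats a planar example, and
Section~\ref{sec:conclusion} concludes the paper.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix
norm, $q^\perp$ for the orthogonal complement of a vector $q$, and $\one$
for an indicator. For a sequence $(X_k)$, we let $\lav(X_k)$ and
$\uav(X_k)$ be the lower and upper limits of $N^{-1}\sum_{k<N}X_k$ as
$N\to\infty$. ``Almost every initial state'' refers to Lebesgue measure.
The letters $c$ and $C$ denote positive constants that may change from
line to line. They, and the constants in $O(\cdot)$, depend only on the
data $A,B,K_0,p,q,\sigma$ introduced below. They never depend on $\kappa$,
$R$, $\delta$ or the initial state.

\section{Problem Setup}\label{sec:setup}

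In this section, we specify the closed loop, determine its stabilizing
sampling periods and state our objective.

\subsection{System Dynamics}

Consider the sampled data system
\begin{equation}\label{eq:system}
\dot x(t)=Ax(t)+Bu(t),\qquad u(t)=Kx(t_k),\quad t\in[t_k,t_{k+1}),
\end{equation}
with $x\in\real^n$, $n\ge2$ and $u\in\real^m$. The gain is
\begin{equation}\label{eq:gain}
K=K_0-\kappa\,pq^T,\qquad b:=Bp,\qquad \norm b=1,\quad q^Tb=1,
\end{equation}
where $K_0$, $p$ and $q$ are fixed and $\kappa$ is large. The last two
equalities normalize the relative degree one condition $q^TBp>0$. Let
$A_0:=A+BK_0$ and $A_c:=A+BK=A_0-\kappa bq^T$. We need the following
assumption only for stability and for the comparison with periodic
sampling.
\begin{enumerate}[label=\textbf{(A\arabic*)},align=left]
\item\label{A:mp} The high-gain channel is minimum phase, that is, the
restriction $A_z$ of $(I-bq^T)A_0$ to $q^\perp$ is Hurwitz.
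\end{enumerate}
Every stabilizable pair with $B\ne0$ admits such a channel. Indeed, choose
$K_0$ and $P_0>0$ with $P_0A_0+A_0^TP_0<0$, and put $q=P_0b/(b^TP_0b)$.
Then $\xi^TP_0A_z\xi=\xi^TP_0A_0\xi<0$ for all nonzero $\xi\in q^\perp$.

We write $x_k:=x(t_k)$ and $\tau_k:=t_{k+1}-t_k$. Between events,
$x(t_k+\tau)=G(\tau)x_k$, where
\[
G(\tau):=I+\tau E(\tau)A_c,\qquad E(\tau):=\int_0^1\e^{s\tau A}\,\dd s .
\]

\subsection{Triggering Rules}

For a threshold $\sigma\in(0,1)$ and $x\neq0$, let
\[
\tau_\sigma(x):=\inf\{\tau>0:\norm{G(\tau)x-x}=\sigma\norm{G(\tau)x}\}.
\]
We consider the relative threshold rule and two versions of it,
\begin{subequations}\label{eq:rules}
\begin{align}
\tau_k&=\tau_\sigma(x_k),\label{eq:plain}\\
\tau_k&=\tau_e(x_k):=\min\{\tau_\sigma(x_k),\bar\tau\},
\qquad\bar\tau:=R/\kappa,\label{eq:cap}\\
\tau_k&=\tau_{\sigma_k}(x_k).\label{eq:jitter}
\end{align}
\end{subequations}
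Rule~\eqref{eq:cap} has a time-out, as in~\cite{GM1,GM2}. It is one of the
scale-invariant quadratic rules of~\cite{RT}, since it results from
multiplying the triggering function by $\bar\tau-\tau$. We always assume
that
\begin{equation}\label{eq:R}
R_0\le R\le\kappa^{1/4},
\end{equation}
where $R_0$ is a sufficiently large constant. In particular, $\kappa$ is
large and $\bar\tau$ is small. In rule~\eqref{eq:jitter}, the thresholds
$\sigma_k$ are independent and uniformly distributed on
$[\sigma-\delta,\sigma]$, with $0<\delta\le\sigma/2$. If some $\tau_k$ is
infinite, then we define the average inter-event time to be infinite.

A period $h>0$ is \emph{stabilizing} if $G(h)$ is Schur stable. As
$\kappa$ grows, the stabilizing periods shrink, whereas the thresholds
certified by the design of~\cite{Tab} do not.

\begin{prop}\thmtitle{Admissible thresholds and periods}\label{prop:base}
Let Assumption~\ref{A:mp} hold. There exist $\sigma_*,h_0>0$ such that
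the following hold for all large $\kappa$.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma<\sigma_*$, then each rule in~\eqref{eq:rules} makes the
origin globally exponentially stable, with a decay rate bounded below
independently of $\kappa$.
\item The supremum $h^*$ of the stabilizing periods in $(0,h_0]$ is
$(2+o(1))/\kappa$. If $A$ has no nonzero purely imaginary eigenvalue, then
no period larger than $h_0$ is stabilizing.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Write $x=\xi+sb$ with $\xi\in q^\perp$. In these coordinates, $A_c$
has the leading block $A_z$, and $\kappa$ appears only as the term
$-\kappa$ in the last diagonal entry. Let $P_z$ be a Lyapunov matrix for
$A_z$. For large $\kappa$, the derivative of $\xi^TP_z\xi+s^2$ along
$\dot x=A_cx$ is at most $-c\norm x^2$. Hence, $A_c$ is Hurwitz and the
solution of $PA_c+A_c^TP=-I$ satisfies $\norm P\le C$. This equation reads
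\[
\kappa(Pbq^T+qb^TP)=I+PA_0+A_0^TP .
\]
Since $\norm{aq^T+qa^T}\ge\norm a\norm q$ for every vector $a$, we get
$\kappa\norm{Pb}\le C$. So $\norm{PBK}\le C_*$ for some $C_*$ independent
of $\kappa$ and $\sigma$. Under each rule, the derivative of $x^TPx$ is at
most $-(1-2\sigma C_*)\norm x^2$. Events do not accumulate, by
Lemma~\ref{lem:step} below. Thus, we can take
$\sigma_*=\min\{1,1/(2C_*)\}$.

(b) Choose $h_0$ so that $q^TE(h)b\ge1/2$ on $[0,h_0]$. If $h\le h_0$ is
stabilizing, then $|\mathrm{tr}\,G(h)|\le n$ gives $\kappa h\le C$. So
$G(h)=I-\kappa hbq^T+O(1/\kappa)$ has an eigenvalue $1-\kappa h+o(1)$, and
$\kappa h\le2+o(1)$.

Conversely, let $h=s/\kappa$ with $s\in(0,2)$ fixed. By the matrix
determinant lemma, the characteristic polynomial of $E(h)A_c$, divided by
$\kappa$, converges to that of $A_z$. Hence, $n-1$ eigenvalues of
$E(h)A_c$ converge to those of $A_z$. By the trace, the remaining one is
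$-\kappa(1+o(1))$. So $G(h)$ is Schur stable for large $\kappa$.

Finally, $|\det(I-G(h))|=|\det(hE(h))|\,|\det A_c|$ and
$|\det A_c|\to\infty$. The eigenvalues of $hE(h)$ are
$\int_0^h\e^{\mu s}\dd s$, with $\mu$ an eigenvalue of $A$. Under the
stated condition, they are bounded away from zero for $h\ge h_0$. Thus,
$|\det(I-G(h))|>2^n$ for all such $h$ once $\kappa$ is large, which
excludes Schur stability.
\end{proof}

\subsection{Objective}

We seek the order of $\lav(\tau_k)$ and $\uav(\tau_k)$ for large $\kappa$
and almost every initial state, so as to compare them with $h^*$. We also
ask how often long inter-event times occur, and whether the inter-event
times converge to a periodic sequence.

\section{Inter-event time at high gain}\label{sec:function}

In this section, we describe one step of rule~\eqref{eq:cap} by smooth
functions that do not depend on $\kappa$. We then show that the limit of
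this step is expanding.

\subsection{Structure of the inter-event time function}

Let $\Psi(x,d,\tau):=x+E(\tau)(\tau A_0x+db)$ for $d\in\real$, so that
\[
G(\tau)x=\Psi(x,-\kappa\tau q^Tx,\tau).
\]
We denote the state at the next event by $x^+:=G(\tau_e(x))x$.

\begin{lem}\thmtitle{Three zones}\label{lem:step}
There exist $\tau_*>0$ and smooth positive functions $a_\pm(x,\tau)$,
defined for $x\ne0$ and $|\tau|\le\tau_*$, with the following properties.
They are independent of $\kappa$ and $R$ and positively homogeneous of
degree one in $x$. The map $\tau\mapsto\tau/a_\pm(x,\tau)$ has a smooth
inverse $T_\pm(x,\cdot)$. Define the zones
\[
S_\pm:=\{x\neq0:\pm Rq^Tx>a_\pm(x,\bar\tau)\},\qquad
S_0:=\real^n\setminus(S_+\cup S_-\cup\{0\}).
\]
On $S_0$, we have $\tau_e=\bar\tau$ and $x^+=\Psi(x,-Rq^Tx,\bar\tau)$. On
$S_\pm$, with $w:=1/(\kappa|q^Tx|)$, we have
\begin{equation}\label{eq:outer}
\tau_e=T_\pm(x,w)=w\,a_\pm(x,\tau_e)<\bar\tau,\qquad
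x^+=\Psi(x,\mp a_\pm(x,\tau_e),\tau_e).
\end{equation}
In particular, $\tau_\sigma\ge\tau_e\ge c/\kappa$.
\end{lem}

\begin{proof}
The function $\norm{\Psi-x}^2-\sigma^2\norm\Psi^2$ is quadratic in $d$. At
$\tau=0$, it equals
$(1-\sigma^2)d^2-2\sigma^2d\,b^Tx-\sigma^2\norm x^2$. By homogeneity and
compactness, for small $|\tau|$ it has two simple roots
$-a_+(x,\tau)<0<a_-(x,\tau)$, and these are smooth. If $\pm q^Tx>0$, then
the threshold is met at $\tau\in(0,\tau_*]$ exactly when
$\tau/a_\pm(x,\tau)=w$. The left side has a positive derivative in $\tau$
if $\tau_*$ is small. So the threshold is met before $\bar\tau$ exactly
when $x\in S_\pm$. If $q^Tx=0$, then it is not met in $(0,\tau_*]$. The
claims follow.
\end{proof}

These functions are also smooth in the threshold. By compactness, the
estimates of this section and the next hold with common constants for all
thresholds in $[\sigma/2,\sigma]$.

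\subsection{Expansion of the limit map}

Let $Z$ be the unit sphere of $q^\perp$. Every state outside the line
$\real b$ is a positive multiple of exactly one vector $z+yb$ with $z\in Z$
and $y\in\real$. As the rules are scale-invariant, we identify the state
with this vector, so that $q^Tx=y$. Put
\[
\beta:=b^Tz,\qquad\gamma:=\sqrt{1-\beta^2},\qquad
\nu(z,y):=\norm{z+yb}=\sqrt{\gamma^2+(y+\beta)^2}.
\]
Note that $\gamma\ge1/\norm q$, because $1=q^T(b-\beta z)$. In place of
$y$, we often use the coordinate
\[
v=V(z,y):=\int_0^y\frac{\dd s}{\nu(z,s)} .
\]

Setting $w=0$ in~\eqref{eq:outer} gives the \emph{limit map}. It leaves
$z$ unchanged and satisfies $y-y^+=\pm\sigma\nu(z,y^+)$. Thus,
$y^+=f_\pm(z,y)$, where $f_\pm(z,\cdot)$ is the inverse of
\begin{equation}\label{eq:g}
g_\pm(s):=s\pm\sigma\nu(z,s).
\end{equation}
Since $|\partial_s\nu|<1$, both $g_+$ and $g_-$ are increasing
diffeomorphisms of $\real$. The following identity is the source of all
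our results.

\begin{lem}\thmtitle{Both branches of the limit map expand}\label{lem:expand}
For every $\sigma\in(0,1)$, the map $y^+=f_\pm(z,y)$ satisfies
\[
\frac{\partial v^+}{\partial v}
=\Bigl(1-\frac{\sigma^2\gamma^2}{\nu(z,y)^2}\Bigr)^{-1/2}>1 .
\]
\end{lem}

\begin{proof}
Let $\nu^+:=\nu(z,y^+)$. Differentiating $y=y^+\pm\sigma\nu^+$ gives
\[
\frac{\partial v}{\partial v^+}
=\frac{\nu^+\pm\sigma(y^+ +\beta)}{\nu(z,y)}>0 .
\]
The claim follows, since
\[
\nu(z,y)^2=\gamma^2+(y^+ +\beta\pm\sigma\nu^+)^2
=\bigl(\nu^+\pm\sigma(y^+ +\beta)\bigr)^2+\sigma^2\gamma^2 .\qedhere
\]
\end{proof}

By~\eqref{eq:outer}, $\kappa\tau_e$ is of order $1/|y|$ for small $y$,
until the time-out is reached. We will show that expansion forces the
state to visit $\{|y|\le\epsilon\}$ with a frequency of order at least
$\epsilon$. The logarithm then arises as the integral of $1/|y|$.

\section{Evolution of the direction of the state}\label{sec:evolution}

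In this section, we transfer the expansion from the limit map to the
actual system. We first restrict the analysis to a compact set of
directions.

\subsection{A trapping region}

\begin{lem}\thmtitle{Almost every trajectory is trapped}\label{lem:trap}
Fix a sufficiently large $Y$ and let $\T:=\{z+yb:z\in Z,\ |y|\le Y\}$. If
$R_0$ is large, then $\T$ contains $S_0$ and is positively invariant under
rule~\eqref{eq:cap}. At most one line of initial states never enters $\T$,
even if the threshold follows a given sequence in $[\sigma/2,\sigma]$. The
initial states that first enter $\T$ in a given null set form a null set.
\end{lem}

\begin{proof}
Take $Y>\sigma/(1-\sigma)$. On $S_+\cap\T$, we have $c/R\le y\le Y$ and
$w\le CR/\kappa$. So $y^+=f_+(z,y)+O(1/R)$. Since
$\gamma\le\nu(z,s)\le1+|s|$,
\[
-\sigma/(1-\sigma)\le f_+(z,0)\le f_+(z,y)\le f_+(z,Y)\le Y-\sigma\gamma .
\]
Thus, $|y^+|<Y$. The zone $S_-$ is treated in the same way. On $S_0$, we
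have $|y|\le C/R$ and
$|y^+|\le\max_\pm a_\pm(z,0)+O(1/R)\le\sigma/(1-\sigma)+O(1/R)$. This
proves the first claim.

The lines outside $\T$ are spanned by $b+\xi$, with $\xi\in q^\perp$ and
$\norm\xi<1/Y$. For these vectors $w=1/\kappa$, and the limit map is
$\xi^+=\xi/(1-a_+(b+\xi,0))$. As $a_+(b,0)=\sigma/(1+\sigma)$, its
derivative at $\xi=0$ is $(1+\sigma)I$. Hence, for large $Y$ and $R_0$ and
each threshold $\sigma'\in[\sigma/2,\sigma]$, the derivative of the actual
map is within $\sigma/4$ of $(1+\sigma')I$ on the ball $\norm\xi<1/Y$. The
map therefore multiplies distances in this ball by at least $1+\sigma/4$,
and two distinct points cannot both stay in it forever. It is also a local
diffeomorphism there, which gives the last claim.
\end{proof}

\subsection{Evolution of standard curves}

Let $\eta>0$ be a small constant. A \emph{standard curve} is a subset of
$\T$ that has the form $\{(\zeta(v),v):v\in J\}$ in the coordinates
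$(z,v)$. Here, $J$ is an interval of positive length and $\zeta:J\to Z$ is
a $C^2$ function with $\norm{\zeta'}\le\eta$ and $\norm{\zeta''}\le1$. We
measure lengths on such a curve by $v$, and primes denote derivatives in
$v$ along it. All lengths are bounded by a constant $L\ge1$. We also let
\[
r(x):=\frac1{\kappa\tau_e(x)} .
\]

\begin{lem}\thmtitle{Standard curves are stretched into standard curves}
\label{lem:curves}
There exist constants $\eta>0$, $\lambda>1$ and $r_*\in(0,1)$ such that
the following hold on every standard curve if $R_0$ is large.
\begin{enumerate}[label=(\alph*)]
\item We have $c\le y'\le C$, and each zone meets the curve in one arc,
which may be empty.
\item Each of these arcs that has positive length is mapped onto a
standard curve. The induced map $v^+=H(v)$ satisfies $|H'|\ge\lambda$ and
$|H''|\le C|H'|^2$. On $S_0$, it also satisfies $|H'|\ge cR$.
\item The function $r$ is $C$-Lipschitz in $v$, equals $1/R$ on $S_0$, and
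satisfies $c|v|\le r\le C(|v|+1/R)$. On $S_\pm$, we have $\pm r'\ge c$
wherever $r\le r_*$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $y'=\nu+O(\eta)$ and $|y''|\le C$. So $c\le y'\le C$ for small
$\eta$, and both functions $Ry\mp a_\pm(x,\bar\tau)$ increase along the
curve for large $R$. From here on, the constants do not depend on the
small number $\eta$.

(b) On $S_\pm$, equation~\eqref{eq:outer} expresses $(z^+,v^+)$ as a
smooth function $F_\pm(z,v,w)$ that is independent of $\kappa$ and $R$.
Since $|y|\ge c/R$, the function $w=1/(\kappa|y|)$ satisfies
\[
|w|+|w'|+|w''|\le CR^3/\kappa\le C/R .
\]
So, along the arc, the map differs from the limit map by $O(1/R)$ in the
$C^2$ norm. By Lemma~\ref{lem:expand} and compactness, the limit map has
$\partial v^+/\partial v\ge\lambda_0>1$ on $\T$. Hence,
$H'\ge\lambda:=(1+\lambda_0)/2$ and $|H''|\le C$, for small $\eta$ and
large $R$.

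On $S_0$, we have $x^+=\Psi(x,d,\bar\tau)$ with $d=-Ry$. Here, $d$ is
bounded, $-CR\le d'\le-cR$ and $|d''|\le CR$. Replacing $\bar\tau$ by zero
changes $(z^+,v^+)$ by $O(\bar\tau R^2)=O(1/R)$ in the $C^2$ norm, and
gives $(z,V(z,y+d))$. Hence, $H'\le-cR$ and $|H''|\le CR^2$.

In both cases, the image is the graph of a function $\zeta^+$ such that
$\zeta^+\circ H-\zeta$ is $O(1/R)$ in the $C^2$ norm. The chain rule gives
\[
\norm{(\zeta^+)'}\le\frac{\eta+C/R}\lambda,\qquad
\norm{(\zeta^+)''}\le\frac{1+C/R}{\lambda^2}+C\norm{(\zeta^+)'} .
\]
If we choose first $\eta$ small and then $R_0$ large, these bounds are at
most $\eta$ and $1$. The image lies in $\T$ by Lemma~\ref{lem:trap}.

(c) On $S_\pm$, we have $r=\pm y/a$, where $a:=a_\pm(x,T_\pm(x,w))$
satisfies $c\le a\le C$ and $|a'|\le C$. This expression tends to $1/R$ at
the boundary of the zone, and $\pm r'=y'/a-ya'/a^2$. On $S_0$, we have
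$|y|\le C/R$. The claims follow from (a) and from $c|v|\le|y|\le C|v|$.
\end{proof}

\begin{rem}\thmtitle{Sensitive dependence at every threshold}
By Lemma~\ref{lem:curves}, $|\partial v_k/\partial v_0|\ge\lambda^k$ almost
everywhere in $\T$. Moreover, $H'$ is positive on $S_\pm$ and negative on
$S_0$. Thus, for $n=2$, the angle map is not a homeomorphism, however small
the threshold is. This is consistent with~\cite{PSH}, where the gain is
fixed before the threshold is made small.
\end{rem}

\section{Asymptotic average inter-event time}\label{sec:average}

In this section, we prove the main results. Until
Section~\ref{sec:jitter}, we use rule~\eqref{eq:cap}. We need the
following strong law for martingales~\cite[Theorem~2.18]{HH}. If $(\F_k)$
is a filtration, $X_k$ is $\F_{k+1}$-measurable and
$\sup_k\Ex X_k^2<\infty$, then
\begin{equation}\label{eq:slln}
\frac1N\sum_{k<N}\bigl(X_k-\Ex[X_k\mid\F_k]\bigr)\to0
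\quad\text{almost surely}.
\end{equation}

Fix $z\in Z$ and choose $x_0$ on the standard curve
$\Gamma_0:=\{z+yb:|y|\le Y\}$, uniformly in $v$. By Fubini's theorem and
Lemma~\ref{lem:trap}, an asymptotic property that holds almost surely for
each $z$ holds for almost every initial state in $\real^n$.

Let $\F_k$ be generated by the zones that contain $x_0,\dots,x_{k-1}$. By
Lemma~\ref{lem:curves}, each atom of positive probability is an arc, which
is mapped in $k$ steps onto a standard curve $\Gamma_k$. Let $\ell_k$ be
the length of $\Gamma_k$, and let $\varrho_k$ be the conditional density
of $v_k$ given $\F_k$. If $|(\ln\varrho_k)'|\le\Lambda$, then the change of
variables formula and Lemma~\ref{lem:curves}(b) give
$|(\ln\varrho_{k+1})'|\le\Lambda/\lambda+C$. So every sufficiently large
constant $\Lambda$ is preserved, and with $D:=\e^{\Lambda L}$,
\begin{equation}\label{eq:density}
\frac1{D\ell_k}\le\varrho_k\le\frac D{\ell_k}\quad\text{on }\Gamma_k .
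\end{equation}

\subsection{Frequency of returns to the time-out zone}

\begin{lem}\thmtitle{Time averages agree with curve averages}\label{lem:avg}
Let $\theta$ be a bounded Borel function on $\T$ that is uniformly
Lipschitz in $v$ along standard curves. Then~\eqref{eq:slln} holds for
$X_k=\theta(x_k)$.
\end{lem}

\begin{proof}
Given $\F_{k+l}$, the state $x_k$ lies in an arc of $\Gamma_k$ of length
at most $L\lambda^{-l}$. So $X_k-\Ex[X_k\mid\F_{k+l}]$ tends to zero as
$l\to\infty$, uniformly in $k$ and in the initial state. Also,
\[
\Ex[X_k\mid\F_{k+l}]-\Ex[X_k\mid\F_k]
=\sum_{i<l}\bigl(\Ex[X_k\mid\F_{k+i+1}]-\Ex[X_k\mid\F_{k+i}]\bigr).
\]
For each fixed $i$, the summands are bounded martingale differences in
$k$. Their averages tend to zero by~\eqref{eq:slln}. Letting $l\to\infty$
proves the claim.
\end{proof}

The curves are stretched at every step, but their lengths stay bounded. So
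they must be cut often, and they can be cut only at $S_0$.

\begin{lem}\thmtitle{Curves meet $S_0$ with positive frequency}\label{lem:cuts}
Let $I_k:=\one\{\Gamma_k\cap S_0\ne\emptyset\}$. Then $\lav(I_k)\ge c$
almost surely.
\end{lem}

\begin{proof}
The zones divide $\Gamma_k$ into at most three arcs, with lengths
$\alpha_i\ell_k$ and $\sum_i\alpha_i=1$. Put $U_k:=\ln(1/\alpha_i)$ if
$x_k$ lies in the $i$th arc. If $I_k=0$, then there is only one arc.
Hence, by~\eqref{eq:density},
\begin{equation}\label{eq:entropy}
\Ex[U_k\mid\F_k]\le D\sum_i\alpha_i\ln\frac1{\alpha_i}\le(D\ln3)I_k,
\qquad\Ex[U_k^2\mid\F_k]\le3D .
\end{equation}
Lemma~\ref{lem:curves}(b) gives
\begin{equation}\label{eq:length}
\ln\ell_{k+1}\ge\ln\ell_k+\ln\lambda-U_k .
\end{equation}
Since $\ell_k\le L$, summation yields $\lav(U_k)\ge\ln\lambda$.
By~\eqref{eq:slln} and~\eqref{eq:entropy}, we get
$\lav(I_k)\ge\ln\lambda/(D\ln3)$.
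\end{proof}

\subsection{Growth of standard curves}

For an upper bound on the average, we must show that the curves are not
usually short. This could fail if the orbits of the limit map that start
on the two sides of $y=0$ both return exactly to $y=0$. We first show that
few thresholds allow this.

In the variable $t=(s+\beta)/\gamma$, the maps~\eqref{eq:g} become
$\hat g_\pm(t)=t\pm\sigma\sqrt{1+t^2}$. For a word
$\omega=\omega_1\cdots\omega_l$ in the letters $\pm$, let
$\hat g_\omega:=\hat g_{\omega_1}\circ\dots\circ\hat g_{\omega_l}$. Let
$\Exc$ be the set of $\sigma\in(0,1)$ for which there are two words
$\omega,\omega'$, with different first letters, such that $\hat g_\omega$
and $\hat g_{\omega'}$ have a common fixed point. This set does not depend
on the plant.

\begin{lem}\thmtitle{Exceptional thresholds}\label{lem:exc}
Every element of $\Exc$ is an algebraic number. In particular, $\Exc$ is
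countable.
\end{lem}

\begin{proof}
Let $\omega$ have $i$ letters $+$ and $j$ letters $-$. By
Lemma~\ref{lem:expand} with $\beta=0$, the function
$\arsinh t-\arsinh\hat g_\omega(t)$ has a positive derivative. Its limits
at $-\infty$ and $+\infty$ are
\[
\ln\bigl[(1-\sigma)^i(1+\sigma)^j\bigr]\quad\text{and}\quad
-\ln\bigl[(1+\sigma)^i(1-\sigma)^j\bigr].
\]
So a fixed point exists exactly when both logarithms are negative, which
requires $i,j\ge1$. Both logarithms are concave in $\sigma$ and vanish at
$\sigma=0$. Hence, these thresholds form an interval $(\sigma_\omega,1)$.
On it, the fixed point $t_\omega(\sigma)$ is unique and, by the implicit
function theorem, real analytic.

Now set $\sigma=1$ and $t=\cot\vartheta$ with $\vartheta\in(0,\pi)$. Then
$\hat g_+$ and $\hat g_-$ become $\vartheta\mapsto\vartheta/2$ and
$\vartheta\mapsto(\vartheta+\pi)/2$. As both letters occur,
$\hat g_\omega$ has a fixed point with $\vartheta\in(0,\pi)$ and
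derivative $2^{-l}$. At this point, $t$ has the sign $\omega_1$. By the
implicit function theorem and uniqueness, $t_\omega(\sigma)$ has the sign
$\omega_1$ for $\sigma$ close to $1$.

Thus, if $\omega_1\ne\omega'_1$, the analytic function
$t_\omega-t_{\omega'}$ has only isolated zeros. Its zero set is
semialgebraic over the rationals, so it is a finite set of algebraic
numbers.
\end{proof}

\begin{lem}\thmtitle{Short curves are rare}\label{lem:growth}
Let $\sigma\notin\Exc$ and let $R_0$ be large. For every $M>0$, we have
$\uav(\min\{1/\ell_k,M\})\le C$ almost surely, with $C$ independent
of~$M$.
\end{lem}

\begin{proof}
Fix $l$ with $(l+1)\lambda^{-l}\le1/(4D)$. The \emph{itinerary} of a state
is the word in $\{+,0,-\}^l$ that lists the first $l$ zones it visits.

\textbf{Claim:} There exists $\epsilon>0$ such that, for large $R$, a
standard curve of length at most $\epsilon$ has at most $l+1$ itineraries
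without the letter $0$.

Suppose not. By compactness, there is a sequence of curves, with
$R\to\infty$, that shrink to a point $(z,y)$ and have the same $l+2$ such
itineraries. In the limit, each of these words $\omega$ satisfies
\[
y_1=y,\qquad\omega_iy_i\ge0,\qquad y_{i+1}=f_{\omega_i}(z,y_i),
\qquad i=1,\dots,l .
\]
The words with this property form a tree that branches only where
$y_i=0$. Suppose both children of a branching node lead to further
branching nodes. Then two words with different first letters lead from $0$
back to $0$. The corresponding maps $\hat g_\omega$ both fix
$\beta/\gamma$, contrary to $\sigma\notin\Exc$. So each level has at most
one branching node, and the tree has at most $l+1$ leaves. This
contradiction proves the claim.

Divide $\Gamma_k$ into arcs of constant itinerary. There are at most
$3^l$ of them. In $l$ steps, each is stretched by a factor of at least
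$\lambda^l$, and by at least $cR$ if its itinerary contains $0$. If
$\ell_k\le\epsilon$, then~\eqref{eq:density} and the claim give, for large
$R$,
\[
\Ex\Bigl[\frac1{\ell_{k+l}}\Bigm|\F_k\Bigr]
\le\frac D{\ell_k}\Bigl(\frac{l+1}{\lambda^l}+\frac{3^l}{cR}\Bigr)
\le\frac1{2\ell_k}.
\]
If $\ell_k>\epsilon$, then the left side is at most $3^lD/\epsilon$. Thus,
$W_k:=1/\ell_k$ satisfies $\Ex[W_{k+l}\mid\F_k]\le W_k/2+C$. Each $W_k$
takes finitely many values, so $\sup_k\Ex W_k<\infty$.

Let $\Theta(s):=M\ln(1+s/M)$. This function is concave, increasing and
$1$-Lipschitz. It satisfies $\Theta(s)^2\le Ms$ and
$\Theta(s)-\Theta(s/2)\ge\frac14\min\{s,M\}$. So
$\sup_k\Ex\,\Theta(W_k)^2<\infty$, and Jensen's inequality gives
\[
\Ex[\Theta(W_{k+l})\mid\F_k]\le\Theta(W_k)-\tfrac14\min\{W_k,M\}+C .
\]
Sum this along each residue class modulo $l$ and apply~\eqref{eq:slln}
along that class. As $\Theta\ge0$, we obtain $\uav(\min\{W_k,M\})\le4C$.
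\end{proof}

\subsection{The logarithmic law}

We now present the main result.

\begin{thm}\thmtitle{Logarithmic law for the average inter-event time}
\label{thm:main}
Consider system~\eqref{eq:system}--\eqref{eq:gain}, with $n\ge2$, under
rule~\eqref{eq:cap} with any $\sigma\in(0,1)$. There exist $c,C,R_0>0$
such that, whenever $R_0\le R\le\kappa^{1/4}$, the following hold for
almost every initial state.
\begin{enumerate}[label=(\alph*)]
\item For all $s\in[1,R/2)$,
\[
\lav\bigl(\one\{\kappa\tau_k\ge s\}\bigr)\ge\frac cs,
\qquad\text{and}\qquad\lav(\tau_k)\ge c\,\frac{\ln R}\kappa .
\]
\item If $\sigma$ is outside the countable set $\Exc$, then for all
$s\ge1$,
\[
\uav\bigl(\one\{\kappa\tau_k\ge s\}\bigr)\le\frac Cs,
\qquad\text{and}\qquad\uav(\tau_k)\le C\,\frac{\ln R}\kappa .
\]
In this case, the inter-event times do not converge to a constant or to a
periodic sequence.
\end{enumerate}
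\end{thm}

\begin{proof}
By monotonicity, it suffices to prove the frequency bounds for rational
$s$. So only countably many null sets are discarded below. Let
$r_k:=r(x_k)$, and note that $\kappa\tau_k\ge s$ means $r_k\le1/s$.

(a) Let $\theta:\real\to[0,1]$ be Lipschitz, equal to $1$ on
$(-\infty,2/(3s)]$ and equal to $0$ on $[1/s,\infty)$. If $I_k=1$, then
$\Gamma_k$ contains a point where $r=1/R\le1/(2s)$. By
Lemma~\ref{lem:curves}(c), we have $\theta(r)=1$ on an arc of $\Gamma_k$
of length at least $\min\{c/s,\ell_k\}$. As $\ell_k\le L$,
inequality~\eqref{eq:density} gives $\Ex[\theta(r_k)\mid\F_k]\ge cI_k/s$.
Lemmas~\ref{lem:avg} and~\ref{lem:cuts} yield the first bound. The second
follows from Fatou's lemma and
\[
\kappa\tau_k\ge\int_1^{R/2}\one\{\kappa\tau_k\ge s\}\,\dd s .
\]

(b) Let $J$ be a compact interval inside an open interval $J'$. Suppose
that $\{r\in J'\}$ has length at most $\epsilon$ on every standard curve.
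Choose a Lipschitz function $\theta$ with $\one_J\le\theta\le\one_{J'}$.
By~\eqref{eq:density},
\[
\Ex[\theta(r_k)\mid\F_k]\le\min\{D\epsilon/\ell_k,1\}
\le D\epsilon\min\{1/\ell_k,1/\epsilon\}.
\]
Lemmas~\ref{lem:avg} and~\ref{lem:growth} now give
\begin{equation}\label{eq:upper}
\uav\bigl(\one\{r_k\in J\}\bigr)\le C\epsilon .
\end{equation}
For $J=[0,1/s]$, we can take $\epsilon=C/s$, since $r\ge c|v|$. This proves
the first bound. The second follows from the reverse Fatou lemma and
$\kappa\tau_k\le1+\int_1^R\one\{\kappa\tau_k\ge s\}\,\dd s$.

If $J\subset(1/R,r_*)$, then Lemma~\ref{lem:curves}(c) allows
$\epsilon=C|J|$ in~\eqref{eq:upper}. We use this for all such $J$ with
rational end points. Suppose that $(\tau_k)$ converges to a periodic
sequence. Then $(r_k)$ has finitely many limit points. Those in
$(1/R,r_*)$ have arbitrarily short neighborhoods $J$, so the event
$2/R\le r_k\le r_*/2$ has frequency zero. Hence,
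\[
\frac{cr_*}2\le\lav\bigl(\one\{r_k\le r_*/2\}\bigr)
\le\uav\bigl(\one\{r_k\le2/R\}\bigr)\le\frac{2C}R,
\]
which is impossible for large $R_0$.
\end{proof}

Proposition~\ref{prop:base} and Theorem~\ref{thm:main} together give the
comparison that we set out to make.

\begin{cor}\thmtitle{Unbounded saving over periodic sampling}
Let Assumption~\ref{A:mp} hold, let $A$ have no nonzero purely imaginary
eigenvalue, and fix $\sigma\in(0,\sigma_*)$. For all large $\kappa$,
rule~\eqref{eq:cap} with $R=\kappa^{1/4}$ is exponentially stabilizing.
For almost every initial state and every stabilizing period $h$,
\[
\lav(\tau_k)\ge c\,h\ln\kappa .
\]
If $\sigma\notin\Exc$, then also $\uav(\tau_k)\le C\,h^*\ln\kappa$ for
almost every initial state. \qed
\end{cor}

For planar systems, we can also describe the average as a function of the
initial state.

\begin{cor}\thmtitle{The planar average takes at most two values}
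In the setting of Theorem~\ref{thm:main}, let $n=2$. Outside a null set of
initial states, the average inter-event time converges, and its limit
takes at most two values.
\end{cor}

\begin{proof}
Here, $Z=\{z,-z\}$ and $z^+=z$ on $\T$. By symmetry, it suffices to
consider the interval $\Gamma_0$. On it, the dynamics is a piecewise $C^2$
map with two break points and slopes of modulus at least $\lambda>1$. Such
a map has at most two ergodic absolutely continuous invariant probability
measures, and every invariant density is a combination of their
densities~\cite{LiY}. Moreover, the Ces\`aro averages of the images of any
density converge in $L^1$ to an invariant density~\cite{LaY}.

Let $\mathcal B$ be the set of points at which the average of $\tau_e$
does not converge to its integral against one of these measures. This set
is invariant. If it had positive length, then averaging the images of its
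normalized indicator would give an invariant density concentrated on
$\mathcal B$. This contradicts Birkhoff's ergodic theorem.
\end{proof}

\subsection{Replacing the time-out by a small jitter}\label{sec:jitter}

Without the time-out, the map may fold curves near $y=0$. A random
threshold creates a new curve after each visit to this region. The new
curve needs time to grow, but the visit itself produces a long inter-event
time that compensates for the delay.

\begin{thm}\thmtitle{Lower bound without a time-out}\label{thm:jitter}
Consider system~\eqref{eq:system}--\eqref{eq:gain}, with $n\ge2$, under
rule~\eqref{eq:jitter} with $0<\sigma<1/\norm q$. There exist
$c,\kappa_0>0$ such that, if $\kappa\ge\kappa_0$ and
$\exp(-\kappa^{1/5})\le\delta\le\sigma/2$, then for almost every initial
state,
\[
\lav(\tau_k)\ge c\,\frac{\ln\kappa}\kappa\quad\text{almost surely}.
\]
\end{thm}

\begin{proof}
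Put $R:=\kappa^{1/4}$. Choose a constant $C_1$ so that
$S_*:=\{|y|\le C_1/R\}$ contains the zone $S_0$ of every threshold in
$[\sigma/2,\sigma]$. Outside $S_*$, a step of~\eqref{eq:jitter} is given
by~\eqref{eq:outer} with threshold $\sigma_k$. An infinite $\tau_k$ can
occur only in $S_*$. In that case the conclusion holds, and we put
$x_{k+1}:=x_k$ to keep the process defined.

\emph{Step 1: Trapping.} The threshold equation shows that the lines
spanned by $x_k$ and $x_{k+1}$ make an angle of at most $\arcsin\sigma$
(see also~\cite{RT}). A state in $S_*$ makes an angle of at least
$\arcsin(1/\norm q)-O(1/R)$ with $\real b$. So the angle between its
successor and $\real b$ is at least a positive constant. Hence, $\T$
remains positively invariant if $Y$ is large enough.

By Lemma~\ref{lem:trap} and Fubini's theorem, almost every initial state
enters $\T$ almost surely. The later thresholds are independent of the
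past, so it suffices to treat an arbitrary fixed $x_0\in\T$. As
$\tau_\sigma\ge\tau_e$ for each threshold, Lemma~\ref{lem:curves}(c) gives
\begin{equation}\label{eq:chi}
\kappa\tau_k\ge c\chi_k,\qquad\chi_k:=\frac1{|v_k|+1/R}.
\end{equation}

\emph{Step 2: The jitter creates a standard curve.} Fix
$x_k\in\T\setminus S_*$. The map $F_\pm(z,v,w)$ in the proof of
Lemma~\ref{lem:curves} is also smooth in $\sigma_k$, and $w\le CR/\kappa$.
At $w=0$, we have $z^+=z$, and differentiating
$y=y^+\pm\sigma_k\nu(z,y^+)$ gives
\[
\Bigl|\frac{\partial v^+}{\partial\sigma_k}\Bigr|
=\frac1{1\pm\sigma_k\partial_y\nu(z,y^+)}\ge\frac12 .
\]
So, for large $\kappa$, the state $x_{k+1}$ is distributed on a standard
curve of length at least $\delta/3$. The logarithm of its density has a
derivative bounded by a constant. We enlarge $\Lambda$ to this constant if
necessary.

\emph{Step 3: A filtration.} We construct $\F_k$, depending only on
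$\sigma_0,\dots,\sigma_{k-1}$, so that each time $k$ has one of two types.
At a \emph{point time}, $x_k$ is known given $\F_k$, and we put
$\ell_k:=\delta$. At a \emph{curve time}, $x_k$ is conditionally
distributed on a standard curve $\Gamma_k$ of length $\ell_k$, with
$|(\ln\varrho_k)'|\le\Lambda$. Time $0$ is a point time. We pass from
$\F_k$ to $\F_{k+1}$ as follows.
\begin{itemize}
\item At a point time with $x_k\notin S_*$, reveal nothing. By Step~2,
$k+1$ is a curve time.
\item At a curve time, reveal $\sigma_k$ and the arc that contains $x_k$,
among the at most three arcs into which $S_*$ divides $\Gamma_k$. If
$x_k\notin S_*$, then $k+1$ is a curve time. This follows from
Lemma~\ref{lem:curves}, since $\sigma_k$ is independent of $x_k$ and
$\F_k$.
\item At any time with $x_k\in S_*$, reveal $\sigma_0,\dots,\sigma_k$.
Then $k+1$ is a point time.
\end{itemize}
At curve times, define $I_k$ and $U_k$ as in Lemma~\ref{lem:cuts}, with
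$S_*$ in place of $S_0$. At point times, set both to zero. Let
$I^*_k:=\one\{x_k\in S_*\}$.

\emph{Step 4: Counting.} Inequalities~\eqref{eq:entropy} hold at all
times, and~\eqref{eq:length} holds at curve times with $x_k\notin S_*$. At
every other time, $\ell_{k+1}\ge\delta/3$. So~\eqref{eq:length} holds there
after subtracting $\ln(3L\lambda/\delta)\le C\kappa^{1/5}$ from its right
side. Each point time $k\ge1$ follows a visit to $S_*$, so at most
$1+2\sum_{k<N}I^*_k$ of these other times occur before $N$. Summing as in
Lemma~\ref{lem:cuts}, we get
\begin{equation}\label{eq:count}
\lav\bigl(I_k+\kappa^{1/5}I^*_k\bigr)\ge c\quad\text{almost surely}.
\end{equation}

If $I_k=1$, then $\Gamma_k$ contains a point with $|v|\le C/R$. In this
case, \eqref{eq:density} gives
\[
\Ex[\chi_k\mid\F_k]\ge\frac1{D\ell_k}\int_0^{\ell_k}\frac{\dd s}{s+C/R}
\ge\frac1{DL}\int_0^L\frac{\dd s}{s+C/R}\ge c\ln R .
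\]
Given $\F_{k+l}$, the value $v_k$ is either known or confined to an
interval of length $L\lambda^{-l}$. So the proof of Lemma~\ref{lem:avg}
applies to $\chi_k$. Also, $\chi_k\ge cR$ on $S_*$. Thus, almost surely,
\[
2\sum_{k<N}\chi_k\ge c\ln R\sum_{k<N}I_k+cR\sum_{k<N}I^*_k-o(N).
\]
Since $R\ge c\kappa^{1/5}\ln\kappa$, the result follows
from~\eqref{eq:chi} and~\eqref{eq:count}.
\end{proof}

\section{A planar example}\label{sec:example}

In this section, we illustrate the results and show the role of the
time-out and the jitter. Consider
\begin{equation}\label{eq:example}
\dot x=u,\qquad K=-\begin{bmatrix}1&0\\0&\kappa\end{bmatrix},\qquad
p=b=q=\begin{bmatrix}0\\1\end{bmatrix},\qquad\kappa>1 .
\end{equation}
A period $h$ is stabilizing exactly when $h<2/\kappa$. The matrix $P$ in
the proof of Proposition~\ref{prop:base} satisfies $PBK=-I/2$, so every
$\sigma\in(0,1)$ is certified. Theorems~\ref{thm:main}(a)
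and~\ref{thm:jitter} apply to all these thresholds. In contrast, the plain
rule~\eqref{eq:plain} can lose its whole advantage at particular gains.

\begin{prop}\thmtitle{The lower bound can fail for the plain rule}
\label{prop:example}
Consider system~\eqref{eq:example} under rule~\eqref{eq:plain} with
$\sigma=\sqrt{5/8}$. There exist arbitrarily large $\kappa$ for which
$\uav(\tau_k)<2/\kappa$ on a nonempty open set of initial states.
\end{prop}

\begin{proof}
Let $y=x_2/x_1$ be the slope of the state. The inter-event time
$\tau(y)$ is the unique positive root of
\begin{equation}\label{eq:trig}
\tau^2(1+\kappa^2y^2)=\sigma^2\bigl((1-\tau)^2+(1-\kappa\tau)^2y^2\bigr).
\end{equation}
This root is simple, less than $1$ and even in $y$. The next slope is
$-\phi_\kappa(y)$, where $\phi_\kappa(y):=y(\kappa\tau-1)/(1-\tau)$. The
function $\phi_\kappa$ is odd in $y$, and smooth and semialgebraic in
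$(\kappa,y)$. Its iterates therefore generate the same inter-event times
as the system. We construct an attracting cycle of $\phi_\kappa$ that
spends most of its time near a repelling fixed point.

\emph{Step 1: The fixed point.} By Lemma~\ref{lem:step},
$\phi_\kappa=\phi+O(1/\kappa)$ in the $C^1$ norm on each compact subset of
$(0,\infty)$. Here, $\phi$ is the inverse of the decreasing map
$\psi(s):=-s+\sigma\sqrt{1+s^2}$. Direct substitution gives
\[
\phi(0)=\mu:=\sqrt{5/3},\qquad\phi(y_*)=y_*,\qquad\phi(\mu)=-y_*,
\qquad\text{where }y_*:=\mu/3 .
\]
The map $\psi$ sends $[0,1]$ into $(0,1)$. By Lemma~\ref{lem:expand}, it is
a contraction there in the coordinate $\arsinh s$. So, for large $\kappa$,
the map $\phi_\kappa$ has a decreasing inverse branch
$\psi_\kappa:[0,1]\to(0,1)$, which converges to $\psi$ and is a uniform
contraction in that coordinate. Its fixed point is
$y_\kappa=y_*+O(1/\kappa)$, and $\tau(y_\kappa)=2/(\kappa+1)$.

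\emph{Step 2: The critical value.} Let $\tilde\tau:=\tau/(1-\tau)$ and
$\tilde y:=y/(1-\tau)$. Then $\kappa\tilde\tau y=\phi_\kappa(y)+\tilde y$.
If $y>0$ and $\phi_\kappa(y)\ge1$, then~\eqref{eq:trig} gives
\[
(1-\sigma^2)\bigl(\mu^2-\phi_\kappa(y)^2\bigr)
=\tilde\tau^2+2\tilde y\phi_\kappa(y)+\tilde y^2
\ge\frac1{\kappa^2y^2}+2y\ge3\kappa^{-2/3}.
\]
Let $c_\kappa$ maximize $\phi_\kappa$ on $[0,1]$, with value $\mu_\kappa$.
It follows that $\mu_\kappa\to\mu$, that
$\mu-\mu_\kappa\ge c\kappa^{-2/3}$, and that $c_\kappa\to0$. As
$\phi_\kappa(0)=0$, we have $c_\kappa>0$ and $\phi_\kappa'(c_\kappa)=0$.
There is also $e_\kappa\in(0,c_\kappa)$ with
$\phi_\kappa(e_\kappa)=y_\kappa$. We take the smallest such $c_\kappa$ and
$e_\kappa$. They are semialgebraic in $\kappa$, and hence continuous for
large $\kappa$.

Put $d_\kappa:=-\phi_\kappa(\mu_\kappa)$. Then $d_\kappa\to y_*$. Since
$\phi'(\mu)<0$ and $\kappa^{-2/3}$ dominates $1/\kappa$, we have
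$d_\kappa<y_\kappa$ for large $\kappa$.

\emph{Step 3: Choice of the gain.} Let $\kappa_1$ be arbitrarily large.
Choose an even $j$ such that $\psi_\kappa^j(e_\kappa)>d_\kappa$ at
$\kappa=\kappa_1$. As $\kappa\to\infty$, the left side tends to
$\psi^j(0)<y_*$. So equality holds at some $\kappa_2>\kappa_1$. Thus,
\[
\Delta(\kappa):=\phi_\kappa^{j+1}(d_\kappa)-y_\kappa
\]
vanishes at $\kappa_2$. For large $\kappa$, the map $\phi_\kappa^{j+1}$ is
injective on a fixed neighborhood of $y_*$, and $d_\kappa\ne y_\kappa$. So
$\Delta(\kappa_3)\ne0$ for some $\kappa_3>\kappa_2$.

On $[\kappa_2,\kappa_3]$, the function $\psi_\kappa^l(c_\kappa)-y_\kappa$
has the sign $(-1)^{l+1}$ and tends to zero uniformly as $l\to\infty$. For
all large $l$ of the appropriate parity, it therefore equals
$\Delta(\kappa)$ at some $\kappa\in(\kappa_2,\kappa_3)$. At this gain,
\[
\phi_\kappa^{j+3}(c_\kappa)=-\psi_\kappa^l(c_\kappa),\qquad
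\phi_\kappa^{j+3+l}(c_\kappa)=-c_\kappa .
\]
So the critical point $c_\kappa$ is periodic, and its cycle attracts an
open set.

Apart from $j+3$ points, each half of the cycle consists, up to sign, of
the points $\psi_\kappa^i(c_\kappa)$ with $1\le i\le l$. These converge to
$y_\kappa$ geometrically in $i$. The numbers $j,\kappa_2,\kappa_3$ do not
depend on $l$. Hence, the difference between the mean of $\tau$ over the
cycle and $2/(\kappa+1)$ tends to zero as $l\to\infty$. For large $l$, the
mean is less than $2/\kappa$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We analyzed the relative threshold rule for linear systems with one
high-gain channel of relative degree one. The rule expands the direction
of the state, and this forces frequent visits to the directions where the
high-gain input is small and the inter-event time is long. With a time-out
$R/\kappa$ satisfying~\eqref{eq:R}, the average inter-event time is at
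least of order $(\ln R)/\kappa$ for almost every initial state. It is
exactly of this order for all but countably many thresholds. Our benchmark
was sampling with a constant period and the same gain, and we make no
claim about nonuniform time-triggered schedules.

Several questions remain open. We have not shown that the average
converges when $n\ge3$, and we have not identified the constant in the
logarithmic law. For the plain rule, Proposition~\ref{prop:example}
excludes a general result for all large gains, but a result for most gains
may hold. Systems with several high-gain channels are another direction
for future work.

\end{document}
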